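# Sparse Nyström approximation and squared-kernel discrepancy: exact worst-case ratios

Claude

*Autonomous unpublished manuscript*

**Abstract.** The radial squared-kernel discrepancy (SKD) is a differentiable surrogate for the error of Nyström approximations. We determine how well it can be optimised over measures with $n$ atoms, for an arbitrary positive-semidefinite (PSD) kernel on a finite set. A strategy is assessed by its worst-case gain, that is, the decrease of the criterion from its value at the null measure, relative to the best $n$-point gain. This ratio is exactly $1/4$ for descent by exchange of atoms, and exactly $(1-1/e)^2$ for trace-normalised Frank–Wolfe sampling and its greedy and fully corrective variants. Trace penalisation has ratio $0$ when used alone, and $1/2$ when followed by rounding. Unless P = NP, no polynomial-time method exceeds $1/2$, or $\alpha/(1+\alpha)$ if it may use $\alpha n$ atoms for a fixed $\alpha>0$; this whole curve is attained. The hardness holds for kernel matrices proportional to orthogonal projections, and even when some $n$-point measure has discrepancy zero.

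## 1. Introduction

Choosing columns for the Nyström approximation of a PSD matrix is a combinatorial problem. Encoding a column sample as a measure, and replacing the error by a kernel discrepancy, makes first-order methods available. The constraint on the number of atoms remains, however, and we study how much it costs.

### 1.1. Context and motivations

Gauthier [7] shows that two Hilbert–Schmidt (HS) errors of the projection-based Nyström approximation are bounded by the radial SKD. Unlike these errors, the radial SKD is pseudoconvex wherever it is below its maximum; see also [8]. Section 6 of [7] proposes three ways of obtaining sparse measures from it: penalisation, sequential sampling of herding type, and local optimisation of a fixed number of atoms. They are developed in [9], [12] and [11], respectively. Pseudoconvexity does not say how their output compares with the best measure having the same number of atoms.

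The closest guarantees we know of come from weak submodularity [4]. For weighted kernel discrepancies, Gurumoorthy et al. [10] prove that two greedy methods obtain a fraction $1-e^{-\gamma}$ of the optimal gain. Their lower bounds on $\gamma$ involve restricted eigenvalues of the kernel matrix, and can be arbitrarily close to zero.

On the negative side, exact subset selection for kernel discrepancies is NP-hard [14]. For general dictionaries, the gain in sparse approximation is hard to approximate beyond $1-1/e$ [2], and sparse regression remains hard when both sparsity and accuracy are relaxed [6]. These reductions do not produce dictionaries of rank-one PSD operators, which is what the SKD involves. Hardness results that do have this structure concern volumes and condition numbers of submatrices [3, 13] or Weaver's signing problem [19].

### 1.2. Contribution and organisation of the paper

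Let $G(\nu)$ be the gain of a measure $\nu$, and let $G_n^*$ be the largest gain with at most $n$ atoms (Section 2). The *worst-case ratio* of a strategy is the infimum of $G(\nu)/G_n^*$ over all $n$, all instances on finite sets, and all its possible outputs with budget $n$. We obtain the following values.

| Strategy | Worst-case ratio | Statement |
|---|---|---|
| Trace penalisation alone | $0$ | Remark 4.1 |
| Exchange of atoms | $1/4$ | Theorem 3.2 |
| Sequential sampling (four rules) | $(1-1/e)^2\approx0.3996$ | Theorem 3.1 |
| Trace penalisation and rounding | $1/2$ | Theorem 4.2, Remark 4.3 |
| Any polynomial-time method, if P ≠ NP | at most $1/2$ | Corollary 5.2 |

Section 3 treats sequential sampling and exchanges. The guarantees need no conditioning assumption, and the matching examples need no complexity assumption. The constant $(1-1/e)^2$ comes from a feature particular to squared kernels: a measure with $k$ atoms corresponds to an operator of rank at most $k$.

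Section 4 gives the optimal method, a short application of Maurey's sampling argument [17]. Section 5 proves its optimality. The main step is a lifting of set systems to families of rank-one projections, under which the HS error dominates, up to a factor close to one, the mean error of a randomised set selection. Section 6 is a concluding discussion, and the proofs are in Appendix A.

## 2. Framework and notations

An *instance* consists of a finite set $\mathcal X$, a real or complex PSD kernel $K$ with positive diagonal, and a non-null measure $\mu$ on $\mathcal X$. Measures are positive unless called signed. In statements about running time, the matrix $K$ and the weights of $\mu$ are rational and form the input.

Let $\mathcal H$ be the reproducing kernel Hilbert space of $K$, and let $P_x$ be the orthogonal projection onto the span of $k_x=K(\cdot,x)$. For operators, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ denote the HS inner product and norm. Thus $\|P_x\|=1$ and
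$$\langle P_x,P_y\rangle=\frac{|K(x,y)|^2}{K(x,x)K(y,y)}\geq0.\tag{2.1}$$
A signed measure $\nu$ has *normalised weights* $w_\nu(x)=K(x,x)\nu(\{x\})$. Its integral operator on $\mathcal H$ and the trace of this operator are
$$L_\nu=\sum_xw_\nu(x)P_x,\qquad\tau_\nu=\sum_xw_\nu(x).$$
Put $T=L_\mu$. The SKD and the radial SKD of [7] are
$$D(\nu)=\|T-L_\nu\|^2,\qquad R(\nu)=\min_{c\geq0}D(c\nu).$$
The *gain* of a non-null measure is
$$G(\nu)=R(0)-R(\nu)=\frac{\langle T,L_\nu\rangle^2}{\|L_\nu\|^2},$$
and $G(0)=0$. Its maximum $G_n^*$ over measures with at most $n$ atoms is attained and positive.

We call $\nu$ *calibrated* if $\langle T,L_\nu\rangle=\|L_\nu\|^2$. In this case $D(\nu)=R(\nu)$ and $G(\nu)=\|L_\nu\|^2$. Every measure has a calibrated multiple with the same gain, and every minimiser of $D$ over a cone of measures is calibrated. We define the residuals
$$r_\nu(x)=\langle T-L_\nu,P_x\rangle,\qquad\rho(\nu)=\max\{0,\max_xr_\nu(x)\}.$$

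**Lemma 2.1.** *Let $\nu$ and $\eta$ be calibrated.*

1. *If $\nu$ has at most $n$ atoms, then $\tau_\nu^2/n\leq\sum_xw_\nu(x)^2\leq G(\nu)$.*
2. *We have $\rho(\nu)\tau_\eta\geq G(\eta)-\langle L_\nu,L_\eta\rangle$.*
3. *Adding normalised weight $\rho(\nu)$ to $\nu$ at a maximiser of $r_\nu$ decreases $D$ by $\rho(\nu)^2$.*

*Remark 2.2.* All our strategies depend only on $T$ and the $P_x$. If $\mu$ has full support, replacing $k_x$ by $\mu(\{x\})^{1/2}k_x$ and $\mu$ by the counting measure leaves these operators unchanged. All our examples have full support, so they are instances of column sampling for PSD matrices. ⊲

*Remark 2.3.* Let $C_{[2]}$ and $C_{[3]}$ be the squared errors of the projection-based approximation in the HS spaces over $L^2(\mu)$ and $\mathcal H$. By [7, Section 4.1], $C_{[2]}\leq C_{[3]}\leq R$. Hence $G(\nu)\geq\theta G_n^*$ implies
$$C_{[2]}(\nu)\leq C_{[3]}(\nu)\leq\theta R_n^*+(1-\theta)\|T\|^2,$$
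where $R_n^*$ is the least radial SKD with at most $n$ atoms. We compare gains because, unless P = NP, $R_n^*$ cannot be approximated in polynomial time within any factor (Theorem 5.1). ⊲

## 3. Sequential sampling and local optimisation

### 3.1. Sequential sampling

Starting from $\nu_0=0$, step $k$ selects a point $x_k$ and updates the measure. There are two updates:

- **(U.1)** $\nu_k$ minimises $D$ over the cone generated by $\nu_{k-1}$ and $\delta_{x_k}$;
- **(U.2)** $\nu_k$ minimises $D$ over all measures supported in $\{x_1,\dots,x_k\}$.

There are also two selections:

- **(S.1)** $x_k$ maximises $r_{\nu_{k-1}}$;
- **(S.2)** $x_k$ maximises the gain after the update.

Up to rescaling, (S.1) with (U.1) is the Frank–Wolfe method with exact line search for $R$ on the section $\tau_\nu=1$, started at the best single point; this follows from the directional derivatives in [7, Theorem 4.3]. The two rules using (U.2) correspond to the methods of [10] for the kernel (2.1).

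**Theorem 3.1.** *For every instance, every $n\geq1$ and each of the four rules,*
$$G(\nu_n)\geq\big(1-(1-1/n)^n\big)^2G_n^*\geq(1-1/e)^2G_n^*.$$
*Conversely, for every $\varepsilon>0$ and every sufficiently large power of two $n$, there is a real instance on which the four rules make the same first $n$ selections, without ties, and*
$$G(\nu_n)\leq\big((1-1/e)^2+\varepsilon\big)G_n^*.$$

Thus neither reoptimising all the weights nor testing every candidate improves the worst case. The proof ends with a recursion of the type used for submodular functions in [16]. The quantity obeying it is $\sqrt{G(\nu_k)}$ multiplied by the norm of the best rank-$k$ approximation of the optimal operator.

### 3.2. Exchange of atoms

Given a budget $n$, a measure $\nu$ with at most $n$ atoms is *$p$-stable* if $G(\eta)\leq G(\nu)$ for every $\eta$ having at most $n$ atoms, at most $p$ of which lie outside the support of $\nu$. So $p$ atoms may be moved anywhere, and all the weights may change.

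**Theorem 3.2.** *Every $1$-stable measure satisfies $G(\nu)\geq G_n^*/4$. Conversely, let $n$ be a power of two, let $p\geq1$, and assume that $\beta=(p+1)/n\leq1/2$. There is a real instance with a $p$-stable measure such that*
$$G(\nu)\leq\frac{G_n^*}{4(1-\beta)^2}.$$

In particular, moving $o(n)$ atoms at a time has the same worst-case ratio as moving one.

## 4. Penalisation and rounding

The trace-penalised approach of [9] minimises $D(\nu)+2\lambda\tau_\nu$, and tunes $\lambda\geq0$ to obtain a sparse solution.

*Remark 4.1.* This approach has ratio $0$, even with the best $\lambda$ and with the weights refitted afterwards. Let $\mathcal X$ consist of two groups of $n\geq2$ points. Set $K=1$ on the diagonal, $K=2^{-1/2}$ between distinct points of the first group, and $K=0$ elsewhere. Let $\mu$ give each point mass $2/n$ in the first group and mass $1$ in the second.

The penalised problem is strictly convex and splits over the groups, so its solution is constant on each. It is non-zero on the first group exactly when $\lambda<1+1/n$, and on the second exactly when $\lambda<1$. A solution with at most $n$ atoms therefore lies in the first group. Any measure there has gain at most $2(1+1/n)\leq3$, the squared norm of the corresponding block of $T$. The second group gives $G_n^*\geq n$. ⊲

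Penalised solutions become useful when they serve as sampling distributions. For $m\geq1$, let $\nu^\circ$ maximise the concave quadratic function
$$\Phi_m(\nu)=2\langle T,L_\nu\rangle-\Big(1-\frac1m\Big)\|L_\nu\|^2-\frac{\tau_\nu^2}{m}\tag{4.1}$$
over all measures. For $m\geq2$, the optimality conditions show that $(1-1/m)\nu^\circ$ solves the penalised problem with $\lambda=\tau_{\nu^\circ}/m$. For $k=1,\dots,m$, choose $x_k$ to minimise $\|T-Z_k\|$, where
$$Z_k=\frac{\tau_{\nu^\circ}}m\sum_{i\leq k}P_{x_i}+\Big(1-\frac km\Big)L_{\nu^\circ}.\tag{4.2}$$
Let $\hat\nu_m$ give normalised weight $\tau_{\nu^\circ}/m$ to each $x_i$, counted with multiplicity.

**Theorem 4.2.** *For $m\leq|\mathcal X|$, the measure $\hat\nu_m$ has at most $m$ atoms, can be computed deterministically in polynomial time, and satisfies*
$$G(\hat\nu_m)\geq\frac m{m+n-1}\,G_n^*\qquad\text{for all }n\geq1.$$

*Remark 4.3.* For $m=n$, the constant $1/2$ is sharp for this method when ties are broken arbitrarily. Let $n$ be a power of four. Let $\mathcal X$ consist of $n$ mutually unbiased orthonormal bases of $\mathbb C^n$ (see [1]), so that $\langle P_x,P_y\rangle=1/n$ for points of different bases. Take the inner product as kernel, and give each point mass $1/n$. Then $T=I$ and $G_n^*=n$.

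Since $\|L_\nu\|^2\geq\tau_\nu^2/n$, with equality for multiples of $I$, the operator $L_{\nu^\circ}$ is a multiple of $I$. Step $k$ therefore minimises $\sum_{i<k}\langle P_{x_i},P_x\rangle$, and after $x_1$ it would stay in the basis of $x_1$. On this instance, it is thus the *randomised* rounding, with independent draws proportional to $w_{\nu^\circ}$, that has mean value $\Phi_n(\nu^\circ)=n^2/(2n-1)$ for $\|T\|^2-D$. The example consequently establishes sharpness only for the randomised rounding. For the deterministic rounding (4.2), what we prove unconditionally is a ratio of at least $1/2$; its equality with $1/2$, as listed in the abstract and in Section 1.2, follows from Corollary 5.2 and assumes P ≠ NP. ⊲

## 5. Hidden orthonormal bases and the computational threshold

Call an instance *isotropic of rank $n$* if $K$ is real, rational and has unit diagonal, $\mu$ is uniform, $\dim\mathcal H=n$ and $T=I$. The kernel matrix is then proportional to an orthogonal projection, and $\|T\|^2=n$.

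**Theorem 5.1.** *Fix $\varepsilon\in(0,1)$ and $C\geq1$. For isotropic instances of rank $n$, it is NP-hard to distinguish between the following cases.*

- **(Y)** *Some $n$ of the $k_x$ are orthonormal, so that $R_n^*=0$ and $G_n^*=n$.*
- **(N)** *For every $m\leq Cn$, every signed measure $\nu$ with at most $m$ atoms satisfies*
$$D(\nu)\geq(1-\varepsilon)\frac n{m+n}\|T\|^2.$$

*Under quasi-polynomial-time reductions, the same holds with $C$ replaced by $2^{(\log n)^{1-\gamma}}$, for any fixed $\gamma\in(0,1)$.*

**Corollary 5.2.** *Fix $\alpha,\varepsilon>0$. Unless P = NP, no polynomial-time algorithm returns, for every instance and every $n$, a measure with at most $\alpha n$ atoms and gain at least*
$$\Big(\frac\alpha{1+\alpha}+\varepsilon\Big)G_n^*.$$

By Theorem 4.2, the constant $\alpha/(1+\alpha)$ is attained whenever $\alpha n$ is an integer.

*Remark 5.3.* On isotropic instances, Gaussian elimination finds $n$ points whose $k_x$ span $\mathcal H$, and all four projection-based criteria of [7] then vanish. On this class, the surrogate is therefore harder to optimise than the criteria it replaces. ⊲

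*Remark 5.4.* In case (N), the operator norm of $I-L_\nu$ is at least $\sqrt{(1-\varepsilon)n/(m+n)}$. Unless P = NP, polynomial-time spectral sparsification to a fixed accuracy $\theta\in(0,1)$ thus needs asymptotically at least $(\theta^{-2}-1)n$ vectors in the worst case, even if an exact solution with $n$ vectors exists. ⊲

Theorem 5.1 follows from two lemmas. The first uses the set-cover methodology of [5, 6], with lines of an affine plane as gadget. We need it for random selections whose size is controlled only in expectation. Norms of functions on a finite set are taken with respect to the counting measure.

**Lemma 5.5.** *There is a constant $c>0$ with the following property. Given a 3CNF formula of length $\ell$ and an integer $t\geq1$, one can construct in time $\ell^{O(t)}$ a family $(S_j)_{j\in J}$ of subsets of a set $U$. The sets have a common size $s$, which is a power of two, and every point lies in exactly $20^t$ of them. Moreover, with $\delta=2^{-ct}$:*

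1. *If the formula is satisfiable, a subfamily partitions $U$.*
2. *Otherwise, for $0\leq\alpha\leq1/\delta$, every finitely-valued random vector $Y\in\mathbb R^J$ with $\mathbb E|\operatorname{supp}Y|\leq\alpha|U|/s$ satisfies*
$$\mathbb E\Big\|1-\sum_jY_j1_{S_j}\Big\|^2\geq\frac{(1-\sqrt{\alpha\delta})^2}{1+\alpha}|U|.$$

The second lemma replaces each set by an orthonormal basis of a subspace. Splitting diagonal matrices into rank-one terms is also the starting point of [19]. The difficulty is that a measure may use only part of each basis. We choose the bases so that using a fraction of one is essentially no better than using the whole set with the corresponding probability. The construction relies on classical mutually unbiased bases built from quadratic forms; see [1].

**Lemma 5.6.** *Let $(S_j)_{j\in J}$ be subsets of $U$ of a common size $s$, a power of two, and let $\theta\in(0,1)$. In time polynomial in $|U|$, $|J|$ and $1/\theta$, one can construct an integer $d$ and the rational Gram matrix of vectors $v_{j\xi}\in\mathbb R^U\otimes\mathbb R^d$, indexed by $j\in J$ and $\xi\in\Xi$, with $|\Xi|=sd$, such that:*

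1. *For each $j$, the $v_{j\xi}$ form an orthonormal basis of $\mathbb R^{S_j}\otimes\mathbb R^d$.*
2. *For all real weights $w_{j\xi}$, with $(\xi_j)_{j\in J}$ independent and uniform on $\Xi$,*
$$\Big\|I-\sum_{j,\xi}w_{j\xi}v_{j\xi}v_{j\xi}^{\mathsf T}\Big\|^2\geq(1-\theta)\,d\;\mathbb E\Big\|1-\sum_jw_{j\xi_j}1_{S_j}\Big\|^2.$$

## 6. Concluding discussion

In the forms studied here, the three mechanisms suggested in [7] have three different worst-case ratios. Sequential sampling and exchanges admit guarantees independent of the kernel, but neither is optimal. Sequentially rounding a penalised solution does better, and is optimal among polynomial-time methods unless P = NP.

Our lower bounds allow the kernel matrix to be arbitrary and restrict atoms to a given finite set. They do not determine the threshold for a prescribed kernel or for freely moving landmarks. Case (N) also cannot extend to $m=n(n+1)/2$, where Carathéodory's theorem gives an exact representation. We do not know whether it extends to $m=n^{2-\gamma}$.

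## Appendix A. Proofs

**Proof of Lemma 2.1.** Item 1 follows from the Cauchy–Schwarz inequality and from expanding $\|L_\nu\|^2$, whose cross terms are non-negative by (2.1). For item 2,
$$\rho(\nu)\tau_\eta\geq\sum_xw_\eta(x)r_\nu(x)=\langle T-L_\nu,L_\eta\rangle=G(\eta)-\langle L_\nu,L_\eta\rangle.$$
Item 3 follows from $\|T-L_\nu-aP_x\|^2=D(\nu)-2ar_\nu(x)+a^2$. ∎

The examples for Theorems 3.1 and 3.2 come from one construction. In it, $T$ has a large eigenvalue in a direction with which no single point is well aligned.

**Lemma A.1.** *Let $n\geq2$ be a power of two, let $\psi=(\psi_0,\dots,\psi_{n-1})$ be a positive probability vector, and let $c_1,\dots,c_n,\Lambda,\zeta>0$. Put*
$$\kappa=\Lambda\psi_0+\sum_{k=1}^{n-1}c_k\psi_k.$$
*There is a real instance with unit diagonal, fully supported $\mu$ and $G_n^*\geq\kappa^2/\|\psi\|^2$, whose points are of three types:*

- *orthonormal decoys $e_1,\dots,e_n$, with $\langle T,P_{e_k}\rangle=c_k$;*
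- *hidden points $v$, with $\langle T,P_v\rangle=\kappa$, $\langle P_v,P_{e_k}\rangle=\psi_k$ for $1\leq k<n$, and $\langle P_v,P_{e_n}\rangle=0$;*
- *auxiliary points $u$, orthogonal to the decoys, with $0\leq\langle T,P_u\rangle\leq\zeta$.*

*Proof.* Choose $\theta\in(0,1)$ and then an integer $M$ such that $\Lambda\theta+\Lambda/(M\theta)\leq\zeta$. Take orthonormal vectors $e_0,\dots,e_n,f_1,\dots,f_M$ and an $n\times n$ Hadamard matrix $H$ with entries $\pm1$. The kernel is the inner product, and the points are $e_1,\dots,e_n$ together with
$$v_i=\sum_{k=0}^{n-1}H_{ik}\sqrt{\psi_k}\,e_k\quad(1\leq i\leq n),\qquad u_j^\pm=\sqrt\theta\,e_0\pm\sqrt{1-\theta}\,f_j\quad(1\leq j\leq M).$$
Writing $P_z=zz^{\mathsf T}$ for any unit vector $z$, we have
$$\frac1n\sum_iP_{v_i}=\sum_{k=0}^{n-1}\psi_kP_{e_k}.$$
Set $\psi_n=0$. For a small $a>0$, give mass $a/n$ to each $v_i$, mass $c_k-a\psi_k$ to $e_k$, and mass $(\Lambda-a\psi_0)/(2M\theta)$ to each $u_j^\pm$. Then
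$$T=\Lambda P_{e_0}+\sum_{k=1}^nc_kP_{e_k}+\Lambda'\sum_jP_{f_j},\qquad0<\Lambda'\leq\frac\Lambda{M\theta}.$$
The stated inner products follow. The uniform measure on the $v_i$ has gain $\kappa^2/\|\psi\|^2$. ∎

**Proof of Theorem 3.1.** *Guarantee.* Rescale $\mu$ so that $G_n^*=1$, and let $\nu^*$ be a calibrated optimal measure. The operator $L_{\nu^*}$ is PSD of rank at most $n$. Let $\phi_1\geq\dots\geq\phi_n\geq0$ be its leading eigenvalues, padded with zeros if necessary. Then $\sum_k\phi_k^2=1$, and $W=\sum_k\phi_k$ equals $\tau_{\nu^*}$. Define
$$y_k=\sqrt{G(\nu_k)}\,\big(\phi_1^2+\dots+\phi_k^2\big)^{1/2},\qquad y_0=0.$$
The operator $L_{\nu_k}$ has rank at most $k$ and squared norm $G(\nu_k)$. Von Neumann's trace inequality and Cauchy–Schwarz give $\langle L_{\nu_k},L_{\nu^*}\rangle\leq y_k$. By Lemma 2.1, each of the four rules therefore satisfies
$$\rho(\nu_{k-1})\geq\frac{1-y_{k-1}}W,\qquad G(\nu_k)\geq G(\nu_{k-1})+\rho(\nu_{k-1})^2.$$
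The second inequality and Cauchy–Schwarz in $\mathbb R^2$ yield $y_k\geq y_{k-1}+\rho(\nu_{k-1})\phi_k$. With the first, we obtain
$$1-y_k\leq(1-\phi_k/W)(1-y_{k-1}).$$
The factors $1-\phi_k/W$ are non-negative and have mean $1-1/n$. Hence $1-y_n\leq(1-1/n)^n$. Since $y_n^2=G(\nu_n)$, the guarantee follows.

*Example.* Let $b>0$ solve $\sum_{k=1}^n(b+k)^{-1}=1$. Comparison with an integral gives $b/n\to1/(e-1)$ as $n\to\infty$. Set
$$\psi_0=\frac1{b+n},\qquad\psi_k=\frac1{b+k}\ \ (1\leq k<n),\qquad c_k=\frac b{b+k-1}\ \ (1\leq k\leq n),$$
and $\sigma=\|\psi\|^2$. Since $c_k\psi_k=c_k-c_{k+1}$ for $1\leq k<n$,
$$\sum_{1\leq j<k}c_j\psi_j=1-c_k\qquad(1\leq k\leq n).\tag{A.1}$$
Comparison with integrals also gives
$$c_n\to\frac1e,\qquad b\sigma\to1-\frac1e,\qquad\frac1b\sum_kc_k^2\to1-\frac1e.\tag{A.2}$$
For large $n$ we have $\sigma<c_n$. Apply Lemma A.1 with $\Lambda=(c_n-\sigma)/\psi_0$ and $\zeta=c_n/2$, so that $\kappa=1-\sigma$.

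We show by induction that $x_k=e_k$ and $L_{\nu_k}=\sum_{1\leq j\leq k}c_jP_{e_j}$. Assume this up to step $k-1$. Then $L_{\nu_{k-1}}$ is the orthogonal projection of $T$ onto $V=\operatorname{span}\{P_{e_j}:1\leq j<k\}$. The residual is $0$ at the earlier decoys, $c_j$ at $e_j$ for $j\geq k$, and at most $\zeta$ at auxiliary points. By (A.1), it is $c_k-\sigma$ at hidden points. So (S.1) selects $e_k$.

Selecting an earlier decoy brings no improvement. For any other point $x$, either update increases the gain by at most
$$r_{\nu_{k-1}}(x)^2/\operatorname{dist}(P_x,V)^2,$$
which is the improvement when all real weights are allowed. This equals $c_j^2$ for $e_j$, and is at most $\zeta^2$ for auxiliary points. For hidden points, as $c_k\leq1$, it is at most
$$\frac{(c_k-\sigma)^2}{1-\sigma}\leq c_k^2(1-\sigma)<c_k^2.$$
At $e_k$, both updates attain $c_k^2$ by adding $c_kP_{e_k}$. So (S.2) also selects $e_k$, and the induction is complete.

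Finally, by Lemma A.1 and (A.2),
$$\frac{G(\nu_n)}{G_n^*}\leq\frac{\sigma\sum_kc_k^2}{(1-\sigma)^2}\longrightarrow(1-1/e)^2.\qquad∎$$

**Proof of Theorem 3.2.** *Guarantee.* We may assume that $\nu$ is calibrated. Write $G=G(\nu)$ and $\rho=\rho(\nu)$. We claim that $\rho\leq\sqrt{G/n}$. If $\nu$ has fewer than $n$ atoms, stability and Lemma 2.1(3) give $\rho=0$.

Otherwise, stability implies that $\nu$ minimises $D$ among measures on its support, so $r_\nu$ vanishes there. Remove an atom $y$ of smallest normalised weight $w$, and add normalised weight $\rho$ at a maximiser $x$ of $r_\nu$. The change in $D$ is
$$w^2-\rho^2-2w\rho\langle P_x,P_y\rangle\leq w^2-\rho^2.$$
By stability this change is non-negative. Thus $\rho\leq w\leq\sqrt{G/n}$, by Lemma 2.1(1), which proves the claim. For a calibrated optimal $\nu^*$, Lemma 2.1 now gives
$$G_n^*-\sqrt{GG_n^*}\leq\rho\,\tau_{\nu^*}\leq\sqrt{GG_n^*},$$
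so that $G\geq G_n^*/4$.

*Example.* Put $c=(1-\beta+\sqrt{1-\beta})^{-1}$. Then $c<1$ and $c\leq1/(2(1-\beta))$. Apply Lemma A.1 with $\psi_k=1/n$, $c_k=\zeta=c$ and $\Lambda=n-(n-1)c$. We get $\kappa=1$ and $G_n^*\geq n$. The uniform measure $\nu$ on the decoys has gain $nc^2$, so it suffices to show that it is $p$-stable.

Let $\eta$ be a calibrated measure with at most $n$ atoms, $l\leq p$ of which are not decoys. Choose a set $A$ of $n-l$ indices containing those of its decoys. Denote its weights by $s_k$ on the decoys and by $t_v$, $t_u$ on the other atoms, and put $t=\sum_vt_v$. Discarding non-negative cross terms of $\|L_\eta\|^2$ in $G(\eta)=2\langle T,L_\eta\rangle-\|L_\eta\|^2$ gives
$$G(\eta)\leq\sum_{k\in A}\Big[2s_k\Big(c-\frac tn1_{k\neq n}\Big)-s_k^2\Big]+\sum_v(2t_v-t_v^2)+\sum_u(2ct_u-t_u^2).$$
Maximise each bracket over $s_k\in\mathbb R$. Since $n(1-\beta)\leq|A\setminus\{n\}|\leq n$, the first sum is at most
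$$(n-l)c^2-2c(1-\beta)t+t^2/n.$$
Moreover, $t^2/n\leq\beta\sum_vt_v^2$. Beyond the term $(n-l)c^2$, each hidden atom therefore contributes at most
$$2t_v\big(1-c(1-\beta)\big)-(1-\beta)t_v^2=2c\sqrt{1-\beta}\,t_v-(1-\beta)t_v^2\leq c^2.$$
Each auxiliary atom also contributes at most $c^2$. Hence $G(\eta)\leq nc^2$. ∎

**Proof of Theorem 4.2.** The last term of (4.1) ensures that a maximiser exists. A rational maximiser can be computed in polynomial time by convex quadratic programming [15], and the rounding uses only rational arithmetic. For a calibrated optimal measure $\nu^*$ with at most $n$ atoms, Lemma 2.1(1) gives
$$\Phi_m(\nu^\circ)\geq\max_{a\geq0}\Phi_m(a\nu^*)\geq\max_{a\geq0}\Big(2a-a^2\frac{m+n-1}m\Big)G_n^*=\frac m{m+n-1}G_n^*.$$
In particular, $\tau=\tau_{\nu^\circ}>0$. If $x_1,\dots,x_m$ are drawn independently with law $w_{\nu^\circ}/\tau$, then
$$\mathbb E\|T-Z_m\|^2=\|T\|^2-\Phi_m(\nu^\circ).$$
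The conditional expectation of $\|T-Z_m\|^2$ given $x_1,\dots,x_k$ is
$$\|T-Z_k\|^2+\frac{m-k}{m^2}\big(\tau^2-\|L_{\nu^\circ}\|^2\big).$$
The choice of $x_k$ in (4.2) minimises this quantity, which therefore does not increase with $k$. Hence $G(\hat\nu_m)\geq\|T\|^2-D(\hat\nu_m)\geq\Phi_m(\nu^\circ)$. ∎

**Proof of Lemma 5.5.** A *projection game* is a bipartite graph on $A\cup B$ with, for each edge $(a,b)$, a map $\pi_{ab}$ from labels of $a$ to labels of $b$. Its *value* is the largest fraction of edges on which a labelling of the vertices agrees with these maps. We use two published results.

- **Feige [5, Section 2.1].** For some $\gamma_0>0$, 3SAT reduces in polynomial time to formulas with three distinct variables per clause and five occurrences per variable. Satisfiable formulas remain satisfiable. For unsatisfiable ones, every assignment of the new formula violates a fraction at least $\gamma_0$ of its clauses.
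- **Raz [18].** If a game has value at most $1-\gamma_1$, with $\gamma_1>0$, its $t$-fold product has value at most $2^{-ct}$, where $c>0$ depends only on $\gamma_1$ and the numbers of labels.

*Step 1: a balanced game.* Take eight disjoint copies of Feige's formula. For each original clause, introduce one new variable, shared by its eight copies. Each clause copy becomes a constraint on four variables, with a list of 20 assignments. To form this list, take the seven satisfying assignments, repeat the three having exactly one true literal, and combine these ten with both values of the new variable.

Next, split the eight copies of each original variable into two groups of four. On each group, place three constraints whose list contains $0000$ ten times and $1111$ ten times. Every variable now lies in eight constraints, and takes each value ten times in each of their lists.

Consider the game joining constraints to their variables, with list positions and Boolean values as labels. It has value $1$ in the satisfiable case. Otherwise its value is at most $1-\gamma_0/8$, because more than half of the constraints come from clauses, and a violated clause loses at least one of its four edges.

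The $t$-fold product has degree $4^t$ on the constraint side $A$ and degree $h=8^t$ on the variable side $B$. Its label sets are $\Sigma=\{1,\dots,20\}^t$ and $\{0,1\}^t$, and every fibre of every $\pi_{ab}$ has $10^t$ elements. Its value is $1$ or at most $\delta=2^{-ct}$, according to the case.

*Step 2: the sets.* Regard $\{0,1\}^t$ as a subset of the field $\mathbb F_h$. For each $b\in B$, fix a bijection $i_b$ from its neighbours onto $\mathbb F_h$. Put $U=B\times\mathbb F_h^2$, $J=A\times\Sigma$, and
$$S_{a\sigma}=\{(b,z_1,z_2):b\sim a,\ z_2=\pi_{ab}(\sigma)z_1+i_b(a)\}.$$
Then $s=4^th$ and $|U|=|B|h^2=|A|s$. Given a point of $U$, each of the $2^t$ slopes determines one neighbour $a$ and $10^t$ labels. So the point lies in $20^t$ sets.

A labelling satisfying all the edges selects, in each plane $\{b\}\times\mathbb F_h^2$, the $h$ lines of one slope. This proves item 1.

*Step 3: one plane.* Consider $\lambda h$ distinct lines of $\mathbb F_h^2$, at most $ph$ of which have any given slope, with $p\leq1$. Let $f$ be a combination of their indicators with real coefficients $w_i$. Write $X=\sum_iw_i$, and let $X_\omega$ be the partial sum over lines of slope $\omega$. Lines of different slopes meet exactly once, so
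$$\|1-f\|^2=(h-X)^2+h\sum_iw_i^2-\sum_\omega X_\omega^2.$$
By Cauchy–Schwarz, $\sum_\omega X_\omega^2\leq ph\sum_iw_i^2$ and $X^2\leq\lambda h\sum_iw_i^2$. For $\lambda>0$, it follows that
$$\|1-f\|^2\geq(1-p)\Big[(h-X)^2+\frac{X^2}\lambda\Big]\geq h^2\frac{1-p}{1+\lambda}.\tag{A.3}$$
The final bound also holds for $\lambda=0$.

*Step 4: averaging.* Assume that the formula is unsatisfiable. For a realisation of $Y$, let $\Sigma_a=\{\sigma:Y_{a\sigma}\neq0\}$ and $m_a=|\Sigma_a|$. The selected sets induce $\lambda_bh\leq\sum_{a\sim b}m_a$ distinct lines in the plane of $b$. Let $\omega_b\in\{0,1\}^t$ be a most frequent slope among them, occurring $p_bh$ times. Call an edge $(a,b)$ *hit* if $\omega_b\in\pi_{ab}(\Sigma_a)$. Distinct neighbours give distinct intercepts, so $p_b$ is the fraction of hit edges at $b$.

From now on, expectations are over $Y$ and an independent uniform edge $(a,b)$. Both endpoints are uniform, so $\mathbb E\lambda_b\leq\mathbb Em_a\leq\alpha$. Label each $b$ by $\omega_b$, and each $a$ by a uniform element of $\Sigma_a$ (arbitrarily if $\Sigma_a$ is empty). A hit edge is then satisfied with probability at least $1/m_a$. With the convention $0/0=0$, we get $\mathbb E[1_{\rm hit}/m_a]\leq\delta$, and hence
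$$(\mathbb Ep_b)^2=\mathbb P({\rm hit})^2\leq\mathbb E[1_{\rm hit}/m_a]\;\mathbb Em_a\leq\alpha\delta.$$
Summing (A.3) over the planes and using Cauchy–Schwarz once more,
$$\frac1{|U|}\mathbb E\Big\|1-\sum_jY_j1_{S_j}\Big\|^2\geq\mathbb E\frac{(1-p_b)^2}{1+\lambda_b}\geq\frac{(1-\mathbb Ep_b)^2}{1+\mathbb E\lambda_b}\geq\frac{(1-\sqrt{\alpha\delta})^2}{1+\alpha}.\qquad∎$$

**Proof of Lemma 5.6.** *Step 1: unbiased bases.* Let $q$ be the least power of two exceeding $\max\{|U|,|J|s/\theta\}$, and put $d=q^2$. Identify $U$ and $J$ with subsets of $\mathbb F_q$, and index the coordinates of $\mathbb R^d$ by $\mathbb F_q^2$. Let $\chi:\mathbb F_q\to\{\pm1\}$ be a non-trivial additive character. For $a\in\mathbb F_q$ and $y\in\mathbb F_q^2$, define
$$\varphi^a_y(z)=q^{-1}\chi(az_1z_2+y_1z_1+y_2z_2).$$
For fixed $a$, these vectors form an orthonormal basis. For $c\neq0$, summing first over $z_1$ gives
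$$M_c(y,y'):=\langle\varphi_y^a,\varphi_{y'}^{a+c}\rangle=q^{-1}\chi\big((y_1+y_1')(y_2+y_2')/c\big).$$
The matrix $M_c$ is orthogonal, since it is a change of orthonormal bases. Write $\circ$ for the entrywise product. The matrix $M_c\circ M_c$ is constant. For distinct non-zero $c$ and $c'$, we have $1/c+1/c'\neq0$ in characteristic two, and
$$M_c\circ M_{c'}=q^{-1}M_{c''},\qquad\text{where }1/c''=1/c+1/c'.\tag{A.4}$$
This last matrix has operator norm $1/q$.

*Step 2: the vectors.* Let $H^j$ be an $s\times s$ Hadamard matrix with columns indexed by $S_j$. For $\xi=(i,y)\in\Xi=\{1,\dots,s\}\times\mathbb F_q^2$, put
$$v_{j\xi}=s^{-1/2}\sum_{u\in S_j}H^j_{iu}\,e_u\otimes\varphi_y^{ju},$$
where $(e_u)$ is the canonical basis of $\mathbb R^U$ and $ju$ is the product in $\mathbb F_q$. Item 1 follows from the orthogonality of the rows of $H^j$. For $j\neq j'$ and $\xi'=(i',y')$, we have
$$\langle v_{j\xi},v_{j'\xi'}\rangle=\frac1s\sum_{u\in S_j\cap S_{j'}}H^j_{iu}H^{j'}_{i'u}\,M_{(j+j')u}(y,y').\tag{A.5}$$
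Here we choose the identification so that $0\notin U$, which is possible as $q>|U|$. The elements $(j+j')u$ are then non-zero and distinct. All the inner products are rational.

Square (A.5) and regard the result as a matrix indexed by $(\xi,\xi')$. It is a sum over pairs $(u,u')$, and the terms with $u=u'$ are constant matrices. Each other term is $s^{-2}$ times a Kronecker product of two matrices: a rank-one sign matrix, of operator norm $s$, and a matrix of the form (A.4). There are fewer than $s^2$ such terms. Therefore
$$\big(\langle v_{j\xi},v_{j'\xi'}\rangle^2\big)_{\xi,\xi'}=\text{constant matrix}+E_{jj'},\qquad\|E_{jj'}\|_{\rm op}\leq s/q.\tag{A.6}$$

*Step 3: bias and variance.* Write $w_{j\xi}=\bar w_j+\tilde w_{j\xi}$, with $\sum_\xi\tilde w_{j\xi}=0$. By item 1,
$$I-\sum_{j,\xi}w_{j\xi}v_{j\xi}v_{j\xi}^{\mathsf T}=F-\sum_jF_j,$$
where
$$F=\operatorname{diag}\Big(1-\sum_j\bar w_j1_{S_j}\Big)\otimes I_d,\qquad F_j=\sum_\xi\tilde w_{j\xi}v_{j\xi}v_{j\xi}^{\mathsf T}.$$
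Each $v_{j\xi}$ has squared norm $1/s$ in every block $u\in S_j$. Thus $v_{j\xi}^{\mathsf T}Fv_{j\xi}$ does not depend on $\xi$, and $\langle F,F_j\rangle=0$. Also, $\|F_j\|=\|\tilde w_j\|$. Constant matrices annihilate the centred vectors $\tilde w_j$, so (A.6) gives
$$\Big\|\sum_jF_j\Big\|^2\geq\sum_j\|\tilde w_j\|^2-\frac sq\Big(\sum_j\|\tilde w_j\|\Big)^2\geq(1-\theta)\sum_j\|\tilde w_j\|^2.$$
The left-hand side of item 2 is therefore at least $(1-\theta)\big(\|F\|^2+\sum_j\|\tilde w_j\|^2\big)$.

The variables $w_{j\xi_j}$ are independent, with means $\bar w_j$ and variances $\|\tilde w_j\|^2/(sd)$. Since $\|1_{S_j}\|^2=s$,
$$d\;\mathbb E\Big\|1-\sum_jw_{j\xi_j}1_{S_j}\Big\|^2=\|F\|^2+\sum_j\|\tilde w_j\|^2,$$
which proves item 2. ∎

**Proof of Theorem 5.1.** Apply Lemma 5.5 with a constant $t$ such that $C\delta\leq\varepsilon^2/16$, and then Lemma 5.6 with $\theta=\varepsilon/2$. Let $\mathcal X=J\times\Xi$, let $K$ be the Gram matrix of the $v_{j\xi}$, and let $\mu$ give mass $20^{-t}$ to each point. Every point of $U$ lies in $20^t$ sets, so
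$$\sum_{j,\xi}v_{j\xi}v_{j\xi}^{\mathsf T}=20^tI.$$
The instance is thus isotropic of rank $n=|U|d$, and it is constructed in polynomial time.

If the formula is satisfiable, the bases attached to a partition of $U$ together form an orthonormal basis of $\mathbb R^n$. This is case (Y).

Otherwise, let a signed measure $\nu$ have weights $w_{j\xi}$, at most $m\leq Cn$ of which are non-zero. The random vector $Y_j=w_{j\xi_j}$ satisfies
$$\mathbb E|\operatorname{supp}Y|\leq\frac m{sd}=\frac mn\cdot\frac{|U|}s.$$
The two lemmas, with $\alpha=m/n$, give
$$D(\nu)\geq\Big(1-\frac\varepsilon2\Big)\Big(1-\frac\varepsilon4\Big)^2\frac n{1+m/n}\geq(1-\varepsilon)\frac{n^2}{m+n}.$$
This is case (N).

For the last assertion, take $t=\lceil(\log\ell)^{1/\gamma}\rceil$. The construction takes quasi-polynomial time, and $\log n=O(t\log\ell)=O(t^{1+\gamma})$. Hence $(\log n)^{1-\gamma}=o(t)$. For large $\ell$, the condition $C\delta\leq\varepsilon^2/16$ therefore holds with $C=2^{(\log n)^{1-\gamma}}$. ∎

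**Proof of Corollary 5.2.** We may assume that $\varepsilon<1$. Apply Theorem 5.1 with $C=\max\{1,\alpha\}$. In case (Y), $G_n^*=n$. In case (N), every measure with at most $\alpha n$ atoms has gain at most
$$n\Big(1-\frac{1-\varepsilon}{1+\alpha}\Big)<\Big(\frac\alpha{1+\alpha}+\varepsilon\Big)n.$$
Evaluating the gain of the algorithm's output would thus distinguish the two cases. ∎

## References

[1] A. R. Calderbank, P. J. Cameron, W. M. Kantor and J. J. Seidel, *$\mathbb Z_4$-Kerdock codes, orthogonal spreads, and extremal Euclidean line-sets*, Proc. London Math. Soc. 75 (1997).

[2] A. Çivril, *A note on the hardness of sparse approximation*, Inform. Process. Lett. 113 (2013).

[3] A. Çivril and M. Magdon-Ismail, *Exponential inapproximability of selecting a maximum volume sub-matrix*, Algorithmica 65 (2013).

[4] A. Das and D. Kempe, *Submodular meets spectral: greedy algorithms for subset selection, sparse approximation and dictionary selection*, ICML, 2011.

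[5] U. Feige, *A threshold of ln n for approximating set cover*, J. ACM 45 (1998).

[6] D. Foster, H. Karloff and J. Thaler, *Variable selection is hard*, COLT, 2015; arXiv:1412.4832.

[7] B. Gauthier, *Nyström approximation and reproducing kernels: embeddings, projections and squared-kernel discrepancy*, HAL preprint, 2021.

[8] B. Gauthier, *Kernel embedding of measures and low-rank approximation of integral operators*, Positivity 28 (2024); hal-03848105.

[9] B. Gauthier and J. A. K. Suykens, *Optimal quadrature-sparsification for integral operator approximation*, SIAM J. Sci. Comput. 40 (2018), A3636–A3674.

[10] K. S. Gurumoorthy, A. Dhurandhar, G. Cecchi and C. Aggarwal, *Efficient data representation by selecting prototypes with importance weights*, ICDM, 2019; arXiv:1707.01212.

[11] M. Hutchings and B. Gauthier, *Local optimisation of Nyström samples through stochastic gradient descent*, arXiv:2203.13284, 2022.

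[12] M. Hutchings and B. Gauthier, *Energy-based sequential sampling for low-rank PSD-matrix approximation*, SIAM J. Math. Data Sci. 6 (2024), 1055–1077.

[13] I. C. F. Ipsen and A. K. Saibaba, *Many (most?) column subset selection criteria are NP hard for a few columns*, arXiv:2511.02740, 2025.

[14] N. Kirk, *A Bayesian approach to low-discrepancy subset selection*, arXiv:2602.14607, 2026.

[15] M. K. Kozlov, S. P. Tarasov and L. G. Khachiyan, *The polynomial solvability of convex quadratic programming*, USSR Comput. Math. Math. Phys. 20 (1980).

[16] G. L. Nemhauser, L. A. Wolsey and M. L. Fisher, *An analysis of approximations for maximizing submodular set functions I*, Math. Program. 14 (1978).

[17] G. Pisier, *Remarques sur un résultat non publié de B. Maurey*, Séminaire d'Analyse Fonctionnelle, École Polytechnique, 1980–1981.

[18] R. Raz, *A parallel repetition theorem*, SIAM J. Comput. 27 (1998).

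[19] D. A. Spielman and P. Zhang, *Hardness results for Weaver's discrepancy problem*, arXiv:2205.01482, 2022.
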